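# How Many Demonstrations Does a Witty Workflow Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Yaman, Oates and Burstein showed that their algorithm WIT learns every witty workflow from some finite set of executions. We determine how large this set must be. The answer depends on the rules by which executions pass data. For workflows with $n$ nodes and a bounded number of parameters per action, the worst case is $\Theta(n^2)$ when no rule is imposed, $2^{\Theta(n)}$ when every input must be supplied, and $2^{2^{\Theta(n)}}$ when, in addition, every output must be used. WIT attains the upper bounds. The lower bounds hold for every learner that never overgeneralizes on witty workflows. When every input is supplied and every output is used exactly once, witty workflows cannot be identified in the limit.

## 1 Introduction

Workflow mining is attractive when showing a procedure costs less than writing it down. Whether it does depends on how often the procedure has to be shown.

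Yaman *et al.* [2009] brought dataflow into workflow mining. Their algorithm WIT compares the data dependencies of observed steps to decide which steps are the same node, and it can find loops in a single trace. It is sound and complete for *witty* workflows, whose control flows are reversible in the sense of Angluin [1982]. Their completeness theorem gives no bound, but its proof sketch uses a sample that traverses every arc. Reversible languages also have small characteristic samples, so one would expect a polynomial bound.

In this paper we show that such a bound depends on accepting executions that could not take place. The original definition lets a step run although nothing has supplied its inputs. A log of service calls has no such steps. Often more is true: no result is computed in vain, or a ticket can be spent only once. Under such rules the dataflow decides which paths can be taken, and this makes learning much harder.

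We consider two rules for inputs and four for outputs, and settle all eight combinations.

| Each output is used | Inputs optional | Inputs required |
|---|---|---|
| any number of times | $\Theta(n^2)$ | $2^{\Theta(n)}$ |
| at most once | $\Theta(n^2)$ | $2^{2^{\Theta(n)}}$ |
| at least once | $2^{2^{\Theta(n)}}$ | $2^{2^{\Theta(n)}}$ |
| exactly once | $2^{2^{\Theta(n)}}$ | no finite number |

*Table 1: Worst-case number of well-chosen executions that a sound learner needs for a witty workflow with $n$ nodes and boundedly many parameters per action.*

The top left entry is the original definition read literally. The flight example of Yaman *et al.* obeys the top right rule, and their Example 1 obeys the bottom right rule. WIT meets every finite entry. The lower bounds need no complexity assumption and use nine fixed actions. They count executions, however long each one may be.

We also show that the exponential lower bound holds even for a sound learner that knows the size of the target up to a constant factor. Our example is an acyclic workflow with $12m+3$ nodes and $2^m$ fully supplied executions. Four of them traverse every arc, yet the learner must see all $2^m$.

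## 2 Definitions

We use the model of Yaman *et al.* [2009]. Every action has at most $r$ inputs and at most $r$ outputs, where $r\ge2$ is a constant. A *workflow* consists of a control flow and a dataflow. The control flow is a directed graph with a start node, an end node and $n$ further nodes labeled by actions. Only the latter are counted. A *port* is a node together with an input or output of its action. The dataflow is a set of arcs from output ports to input ports.

An *execution* consists of a nonempty sequence of actions $a_1\dots a_k$, its *trace*, and a set of dependencies $(s,o)\Rightarrow(t,i)$ with $s<t$. Such a dependency says that output $o$ of step $s$ supplies input $i$ of step $t$. Each input of a step has at most one supplier.

A workflow *produces* the execution if it has a start-to-end path through nodes $v_1,\dots,v_k$ labeled $a_1,\dots,a_k$, and a data arc from $(v_s,o)$ to $(v_t,i)$ for each dependency. Parameter values, and data arcs at the start and end nodes, play no part in production, so we omit them. Parameters of the whole workflow can be logged by an explicit first and last step.

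A *context* assigns tokens to nodes and data arcs. It is *closed* if the following axioms hold.

1. Arcs leaving the same port have the same token.
2. Arcs entering the same port have the same token.
3. Two nodes with the same action have the same token iff, for each input, their ports are entered by arcs with equal tokens.
4. The same holds for outputs and the arcs leaving them.

The *base context* is a closed context with as many distinct tokens as possible. A workflow is *reversible* if no two distinct nodes with the same action have a common predecessor or a common successor. It is *witty* if it is reversible and its base context gives distinct nodes distinct tokens.

**Definition 1.** *A* discipline $\delta$ *is one of the eight pairs of rules in Table 1. "Required" means that every input of every step has a supplier. The set of productions of $W$ that obey $\delta$ is $L_\delta(W)$. An execution is* linear *if every input is supplied and every output is used exactly once.*

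Linear executions obey all eight disciplines.

Fix $\delta$. A *learner* maps finite sets of executions to workflows, which need not be witty. Suppose that it returns $H$ on a set $S\subseteq L_\delta(W)$. It is *correct* on $S$ if $L_\delta(H)=L_\delta(W)$. It is *sound* if $L_\delta(H)\subseteq L_\delta(W)$ for all witty $W$ and all such $S$. A finite $S$ is *characteristic* for $W$ if the learner is correct on every finite $S'$ with $S\subseteq S'\subseteq L_\delta(W)$.

**Definition 2** [Angluin, 1980]. *A finite $S\subseteq L_\delta(W)$ is a* tell-tale *for $W$ if no witty $W'$ satisfies $S\subseteq L_\delta(W')\subsetneq L_\delta(W)$.*

Angluin proved that a class is identifiable in the limit from positive examples only if each of its languages has a tell-tale. The following facts are also standard.

**Lemma 1.** *Let $W$ be witty. A sample of $W$ on which a sound learner is correct is a tell-tale. If a learner, sound or not, has a characteristic sample for every witty workflow, then these samples are tell-tales.*

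*Proof.* Suppose $S\subseteq L_\delta(W')\subsetneq L_\delta(W)$ with $W'$ witty. On $S$, a sound learner stays inside $L_\delta(W')$, so it is not correct for $W$. If $S$ and $S'$ were characteristic for $W$ and $W'$, the output on $S\cup S'$ would be correct for both, which is impossible. ∎

We need only two facts about WIT.

- **(W1)** $WIT(S)$ is reversible and produces $S$. Indeed, WIT starts with a workflow producing $S$, only merges nodes, and does not stop while two nodes violate reversibility.
- **(W2)** If $S$ consists of productions of a witty $W$, then $W$ produces every production of $WIT(S)$ [Yaman *et al.*, 2009, Theorem 2]. Thus WIT is sound under every discipline.

## 3 Hard Workflows

We first give a way to build witty workflows with freely chosen data arcs. We then use those arcs to remember choices and to count.

### 3.1 Threading

Let $\Gamma=\{0,1,\#,\mathit{up},\mathit{down},\mathit{put},\mathit{get}\}$. Each of these actions has one *thread* input and one thread output. In addition, *put* has a *side* output and *get* has a side input. There are two more actions: *open* has only a thread output, and *close* has only a thread input.

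A *skeleton* is a finite automaton over $\Gamma$, with one initial and one final state, in which no two equally labeled transitions share a source or share a target. A *wiring* is a set of pairs, each consisting of a *put* transition and a *get* transition.

Together they define a *threaded workflow*. Add a transition *open* into the initial state and a transition *close* out of the final state. The nodes of the workflow are the transitions. The start node leads to *open*, and *close* leads to the end node. Whenever $e$ enters the state that $f$ leaves, there is a control arc from $e$ to $f$ and a data arc between their thread ports. Each wired pair gives a data arc between side ports. The *word* of a production is its trace without *open* and *close*.

**Lemma 2.** *A threaded workflow in which every port lies on an arc is witty.*

*Proof.* Two distinct nodes with the same action are transitions with different sources and different targets. Hence the workflow is reversible.

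Give each node its own token, and identify tokens of arcs only as axioms 1 and 2 force. Thread arcs never share a port with side arcs, and thread arcs that share a port pass through the same state. So two distinct nodes with the same action have different tokens on their thread inputs, and also on their thread outputs. For such a pair, both sides of axioms 3 and 4 are false. For a node paired with itself both sides are true, because every port lies on an arc.

This context is therefore closed. Every closed context coarsens it, so it is the base context. ∎

A production with $k$ steps has $k-1$ thread outputs and $k-1$ thread inputs. Suppose that every output is used, or that every input is supplied and no output is used twice. Then the thread dependencies form a bijection. Since they point forward, each of them joins a step to the next one.

**Lemma 3 (restriction).** *Let $W$ be threaded, and let every member of $L_\delta(W)$ be linear. Let $M$ be a skeleton, and let $F$ consist of the members of $L_\delta(W)$ whose words $M$ accepts. If $F\ne\emptyset$, then $F=L_\delta(W')$ for some witty $W'$.*

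*Proof.* The product of the skeleton of $W$ with $M$ is a skeleton. Wire two of its transitions whenever their first components are wired in $W$. By projection, every production of the resulting workflow is a production of $W$ whose word $M$ accepts.

Conversely, the path of a member of $F$ lifts to the product. Its side dependencies have arcs by the choice of wiring. Its thread dependencies have arcs because they join consecutive steps. So the productions that obey $\delta$ are exactly the members of $F$.

Delete all transitions that no member of $F$ uses. Each remaining node occurs in a linear production, so all its ports lie on arcs. Now apply Lemma 2. ∎

**Lemma 4 (ladder).** *Let $W$ and $\delta$ be as in Lemma 3. Let $\alpha,\#,\beta$ be distinct letters. Suppose that erasing all other letters from the words of $L_\delta(W)$ gives exactly $\{\alpha^k\#\beta^k:k\in J\}$, where $|J|\ge2$. Then every tell-tale for $W$ contains an execution for each $k\in J$.*

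*Proof.* Suppose that a finite sample $S$ misses the value $k$. Choose a finite nonempty $J'\subseteq J\setminus\{k\}$ containing all values that occur in $S$, and let $h=\max J'$.

Let $M$ have states $0,\dots,h$ and $0',\dots,h'$, with $0$ initial and $0'$ final. For $j<h$, the letter $\alpha$ leads from $j$ to $j+1$, and $\beta$ leads from $(j+1)'$ to $j'$. For $j\in J'$, the letter $\#$ leads from $j$ to $j'$. Every other letter loops at every state.

This skeleton accepts a word of $L_\delta(W)$ iff its value lies in $J'$. By Lemma 3, $S$ is not a tell-tale. ∎

**Example 1.** Take two states joined by $\#$, with a *put* loop on the initial state and a *get* loop on the final state. Wire the two loops. The resulting workflow $Z$ is witty and has five nodes. The words of its linear productions are $\mathit{put}^k\#\mathit{get}^k$ for all $k\ge0$. By Lemma 4, $Z$ has no tell-tale under the linear discipline.

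**Example 2.** For $h\ge1$, take a complete binary tree of depth $h$ with branches labeled $0$ and $1$, and a copy with its edges reversed. Join each leaf to its copy by *put*. Follow this component by $\#$ and a second such component that uses *get*. Wire every *put* to every *get*.

The resulting witty workflow $X_h$ has $O(2^h)$ nodes and $4^h$ side arcs. Each production has a unique path and uses at most one side arc. Each side arc is needed by some linear production, and deleting it leaves a witty workflow. Hence, under every discipline, a tell-tale for $X_h$ has at least $4^h$ members.

### 3.2 Remembering Choices

A *put-diamond* consists of two parallel paths labeled $0\,\mathit{put}\,0$ and $1\,\mathit{put}\,1$. A *get-diamond* is defined likewise. The skeleton of $P_m$ is a series of $m$ put-diamonds, a transition $\#$, and $m$ get-diamonds. For $b\in\{0,1\}$, we wire branch $b$ of the $t$-th diamond from the left to branch $b$ of the $t$-th diamond from the right. The workflow $P_m$ is witty and acyclic, and it has $12m+3$ nodes. One may think of it as making $m$ bookings and then settling each with the provider that was chosen.

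For $w\in\{0,1\}^m$, let
$$u(w)=w_1\,\mathit{put}\,w_1\cdots w_m\,\mathit{put}\,w_m,$$
and let $\bar u(w)$ be its reversal with *put* replaced by *get*. If all inputs are supplied, the second half of a path must repeat the choices of the first half. Since the skeleton is acyclic, each input then has just one possible supplier. So the fully supplied productions of $P_m$ are $2^m$ linear executions $E_w$, with words $u(w)\#\bar u(w)$.

**Lemma 5.** *For every $w\in\{0,1\}^m$ there is a skeleton $M_w$ with $42m+12$ transitions that accepts the word of $E_{w'}$ iff $w'\neq w$. Each of its states has entering and leaving transitions.*

*Proof.* Write $u(w)=u_1\dots u_\ell$, where $\ell=3m$. For $a\in\{0,1,\mathit{put}\}$ and $p\in\{0,1\}$, let $\sigma_{a,p}$ be the permutation of $\{0,\dots,\ell\}$ that exchanges $t-1$ and $t$ for every $t\equiv p\pmod 2$ with $u_t=a$. These exchanges are disjoint.

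The first half of $M_w$ has states $(j,p)$ with $0\le j\le\ell$, and its initial state is $(0,1)$. The letter $a$ leads from $(j,p)$ to $(\sigma_{a,p}(j),1-p)$, so each letter permutes the states.

A letter increases $j$ by at most one. The $t$-th letter read takes $j=t-1$ to $j=t$ iff it equals $u_t$. Thus $u(w)$ is the only word of length $\ell$ that reaches $j=\ell$.

The second half is a copy of the first, with all transitions reversed and *put* renamed *get*. The copy of $(0,1)$ is final. A transition $\#$ leads from each state with $j<\ell$ to its copy.

The word of $E_w$ is blocked at $\#$. The word of any other $E_{w'}$ crosses and retraces its path to the final state. There are $12(\ell+1)+2\ell=42m+12$ transitions. ∎

### 3.3 Counting

A *counter system* is a finite directed graph with an initial and a final state. Its edges are *instructions*. Each instruction increments a counter ($+c$), decrements a counter ($-c$), emits one of the marks *up*, $\#$, *down*, or does nothing. Counters may never become negative. A *run* goes from the initial state, with all counters zero, to the final state. The final counter values are not tested.

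The next lemma adapts the repeated squaring of Lipton [1976], in the style of Esparza [1998].

**Lemma 6.** *For every $m\ge1$ there is a counter system of size $O(m)$ in which every run ends with all counters zero, and whose runs emit exactly the words $\mathit{up}^k\#\mathit{down}^k$ with $0\le k\le2^{2^m}$.*

*Proof.* Let $N_i=2^{2^i}$. For $0\le i<m$, *level $i$* consists of counters $x_i,\bar x_i,y_i,\bar y_i,g_i$. It is *ready* if $\bar x_i=\bar y_i=N_i$ and $x_i=y_i=g_i=0$. There are two further counters, $z$ and $\bar z$. In Algorithm 1, a star means any number of repetitions.

**Algorithm 1** *Count(m)*

Macros:

- $\mathrm{Rep}_0(P)=P;\,P$
- $\mathrm{Rep}_{i+1}(P)=\big({-\bar x_i};\,{+x_i};\,({-\bar y_i};\,{+y_i};\,P)^*;\,\mathrm{Test}_i(y_i)\big)^*;\ \mathrm{Test}_i(x_i)$
- $\mathrm{Test}_i(c)=({-c};\,{+\bar c};\,{+g_i})^*;\ \mathrm{Drain}_i$
- $\mathrm{Drain}_i=\mathrm{Rep}_i(-g_i)$

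Main program:

1. For $i=0,\dots,m-1$: $\mathrm{Rep}_i(+\bar x_i;\,+\bar y_i)$
2. $\mathrm{Rep}_m(+\bar z)$
3. $(-\bar z;\,+z;\,\mathit{up})^*;\ \#;\ (-z;\,+\bar z;\,\mathit{down})^*$
4. $\mathrm{Rep}_m(-\bar z)$
5. For $i=m-1,\dots,0$: $\mathrm{Rep}_i(-\bar x_i;\,-\bar y_i)$

Suppose that the levels below $i$ are ready, and that $P$ is a sequence of updates to counters outside those levels. We claim that every completed pass through $\mathrm{Rep}_i(P)$ performs $P$ exactly $N_i$ times and has no other net effect. We also claim that such a pass exists if $P$ can be performed $N_i$ times in a row.

This is clear for $i=0$. Assume it for $i$, and enter $\mathrm{Test}_i(c)$ with $c+\bar c=N_i$, with $g_i=0$, and with the lower levels ready. The loop raises $g_i$ to at most the initial value of $c$, and $\mathrm{Drain}_i$ subtracts exactly $N_i$. So the test can be completed iff initially $c=N_i$. It then leaves $c=g_i=0$ and $\bar c=N_i$.

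In $\mathrm{Rep}_{i+1}(P)$, the inner loop must therefore make $N_i$ iterations each time it is entered, and so must the outer loop. These choices pass all tests. Thus $P$ is performed $N_i^2=N_{i+1}$ times, and level $i$ is ready again. This proves the claim.

Line 1 makes all levels ready, and line 2 sets $\bar z=N_m$. Line 3 can emit $\mathit{up}^k\#\mathit{down}^l$ exactly when $l\le k\le N_m$. Line 4 can be completed iff $l=k$. Line 5 empties the remaining counters.

To obtain size $O(m)$, keep one copy of each $\mathrm{Drain}_i$. A call increments a counter private to the call site and enters that copy. The return to that site decrements the same counter. Since $\mathrm{Drain}_i$ calls only $\mathrm{Drain}_{i-1}$, exactly one of its call counters is positive when it exits. Control therefore returns to the right place, and all call counters end at zero. There are now $3m+2$ occurrences of Rep, each of constant size. ∎

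We turn this system into a skeleton. By adding $O(m)$ empty instructions, we may assume that each state has at most two entering and two leaving instructions. Replace each instruction by a path of three transitions labeled $b,a,b'$. The bit $b$ distinguishes the instructions leaving its source, and the bit $b'$ distinguishes those entering its target. The letter $a$ is *put* for an increment, *get* for a decrement, the mark for a mark, and $0$ otherwise.

For each counter $c$, wire every $+c$ to every $-c$, and call the resulting workflow $U_m$. To obtain $U'_m$, reverse the skeleton and the wiring, and exchange *put* with *get*. Both workflows have $O(m)$ nodes. Every state lies between the initial and final states, and every counter has both an increment and a decrement. So both workflows are witty by Lemma 2.

**Lemma 7.** *If inputs are required and outputs are used at most once, every tell-tale for $U_m$ has more than $2^{2^m}$ members. The same holds for $U'_m$ under every discipline in which each output must be used.*

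*Proof.* Consider a production of $U_m$ that obeys the first discipline. Each decrement is supplied by its own earlier increment of the same counter. The path is therefore a run. The run ends at zero, so every increment is used, and the production is linear.

Now consider a production of $U'_m$ in which every output is used. Choose one consumer for each side output. These consumers are distinct, since an input has at most one supplier. When the path is read backward, each decrement again has its own earlier increment of the same counter. So the reversed path is a run. The run ends at zero, so the chosen dependencies exhaust the side inputs, and this production is linear too.

Conversely, every run gives a linear production of each workflow. Match the $j$-th increment of each counter with its $j$-th decrement, and thread consecutive steps. Now apply Lemma 4 with $J=\{0,\dots,2^{2^m}\}$, taking $(\alpha,\beta)=(\mathit{up},\mathit{down})$ for $U_m$ and the opposite order for $U'_m$. ∎

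## 4 Sample Selection

We now choose samples that force WIT to generalize. Angluin [1982] builds such samples from one prefix per state of the target automaton. Here the traces need not form a regular language. However, it is enough to have a few prefixes that, between them, complete every suffix.

**Definition 3.** *Let $L$ be a set of executions and $K$ its set of traces. A set $R$ of nonempty action sequences is a* basis *for $L$ if, for every $a_1\dots a_k\in K$,*

- *$a_1\in R$, and*
- *for every $t\le k$, some $\rho\in R$ ending in $a_t$ satisfies $\rho\,a_{t+1}\dots a_k\in K$.*

We say that $S\subseteq L$ *forces* $L$ if every reversible workflow that produces $S$ produces all of $L$.

**Lemma 8.** *If $L$ has a finite basis $R$, then some set of at most $(r^2+3)|R|^2$ executions forces $L$.*

*Proof.* For each execution in $L$, with trace $a_1\dots a_k$, fix representatives $\rho_1,\dots,\rho_k\in R$ as in Definition 3, with $\rho_1=a_1$. Build $S$ as follows.

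- **(a)** For each $\rho\in R\cap K$, include an execution with trace $\rho$.
- **(b)** For each pair that occurs as $(\rho_t,\rho_{t+1})$ in some execution, choose one such occurrence and let $v=a_{t+2}\dots a_k$. Include executions with traces $\rho_ta_{t+1}v$ and $\rho_{t+1}v$.
- **(c)** For each tuple that occurs as $(\rho_s,o,\rho_t,i)$ for a dependency $(s,o)\Rightarrow(t,i)$ of some execution, include one such execution.

The size bound is immediate. Let $V$ be reversible and produce $S$. Let $\varphi(u)$ be the node of $V$ reached from the start by reading $u$. It is unique when it exists.

Take any $E\in L$. We claim that $\varphi(a_1\dots a_t)$ exists and equals $\varphi(\rho_t)$ for every $t$. For $t=1$ this holds because, by (a) or (b), some trace of $S$ begins with $\rho_1=a_1$.

For the inductive step, note that $\rho_{t+1}$ determines its last letter $a_{t+1}$. By (b), for some $v$, the workflow $V$ has start-to-end paths labeled $\rho_ta_{t+1}v$ and $\rho_{t+1}v$. Both labels end in $a_{t+1}v$. Walking backward from the end node, reversibility makes the two paths agree on their last $|v|+1$ action nodes. Hence
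$$\varphi(a_1\dots a_{t+1})=\varphi(\rho_ta_{t+1})=\varphi(\rho_{t+1}).$$

Since $\rho_k\in K$, part (a) gives an arc from $\varphi(\rho_k)$ to the end node. So $V$ has a path for the trace of $E$.

Finally, take a dependency $(s,o)\Rightarrow(t,i)$ of $E$. Apply the claim to the execution chosen for its tuple in (c). As $V$ produces that execution, it has a data arc from $(\varphi(\rho_s),o)$ to $(\varphi(\rho_t),i)$. This is the arc that $E$ needs. ∎

To find small bases we use the bound of Rackoff [1978], as sharpened by Künnemann *et al.* [2023]. We repeat their argument in the form that we need. A *configuration* is a state together with counter values.

**Lemma 9.** *In a counter system with $Q$ states and $d$ counters, if the final state can be reached from a configuration, then it can be reached from there within $\lambda_d=(2Q)^{3^d}$ instructions.*

*Proof.* We use induction on $d$, the case $d=0$ being clear. Call a configuration *thin* if its sorted counter values $c_1\le\dots\le c_d$ satisfy $c_i<\lambda_{i-1}$ for all $i$. There are at most $Q\,d!\,\lambda_0\cdots\lambda_{d-1}$ thin configurations, and a shortest path repeats none.

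If the path reaches a configuration that is not thin, then $c_i,\dots,c_d\ge\lambda_{i-1}$ there for some $i$. Ignore these counters. By induction there is a path to the final state of length at most $\lambda_{i-1}$, and this path cannot make the ignored counters negative.

The total length is thus at most $2Q\,d!\,(2Q)^{(3^d-1)/2}$. This is at most $\lambda_d$, since $d!\le2^{(3^d-1)/2}$. ∎

**Lemma 10.** *Let $W$ be any workflow with $n$ nodes, and let $\delta$ be any discipline other than the linear one. Then $L_\delta(W)$ is forced by a set whose size is within the upper bound of Table 1.*

*Proof.* On a start-to-end path, call a forward dependency a *candidate* if $W$ has a data arc for it. Consider two conditions on the path.

- **(I)** Every input has a candidate supplier.
- **(O)** All outputs can be matched, along candidates, to pairwise distinct inputs.

For six disciplines, the following table says exactly when the path carries an execution that obeys $\delta$.

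| Inputs | Outputs used | Condition |
|---|---|---|
| optional | any number of times, or at most once | none |
| required | any number of times | (I) |
| optional | at least once, or exactly once | (O) |
| required | at least once | (I) and (O) |

In the last row, start from the matching and give each remaining input any candidate.

We check the conditions with a machine that reads the path backward. For (I), it stores the set $Y$ of input ports with an occurrence that still lacks a candidate. For (O), it keeps one counter per input port, holding the number of unmatched occurrences. Initially $Y$ is empty and the counters are zero. On reading a node $v$, the machine does the following.

1. For each output of $v$, it chooses an arc leaving that port and decrements the counter of the arc's target.
2. It removes from $Y$ all ports that have an arc from $v$.
3. It adds the input ports of $v$ to $Y$ and increments their counters.

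It then moves to a predecessor of $v$. It may accept if $v$ follows the start node and $Y$ is empty. We omit $Y$ when (I) is not needed, and the counters when (O) is not needed. The machine accepts exactly the reversed paths of $L_\delta(W)$. It is a counter system with $2^{O(n)}$ states and at most $rn$ counters, so the bound of Lemma 9 is $\lambda=2^{2^{O(n)}}$.

Consider each configuration, just after reading a node $v$, that has all counters at most $\lambda$ and can lead to acceptance. Fix one accepting continuation, reading $v'_j,\dots,v'_1$, say. Put the action sequence of $v'_1\dots v'_jv$ into $R$. Add the at most $n$ single actions of $W$.

To see that $R$ is a basis, take an accepting computation for a path $v_1\dots v_k$, and stop it just after $v_t$. Replace each counter value $c$ by $\min(c,\lambda)$. By Lemma 9, acceptance is still possible. The continuation fixed for this reduced configuration also works from the original one, whose counters are no smaller. It gives the required member of $R$.

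With counters, $|R|\le n+n2^{rn}(\lambda+1)^{rn}=2^{2^{O(n)}}$. With only $Y$, we have $|R|\le n+n2^{rn}$. With neither, $|R|\le2n$. Lemma 8 now settles the six disciplines.

In the remaining discipline, inputs are required and outputs are used at most once. The dependencies then form a matching that covers all inputs. Reverse time and all arcs, and exchange inputs with outputs. This preserves production and reversibility, and gives exactly the discipline with optional inputs and outputs used once. That case has been settled. ∎

## 5 Theoretical Results

For a witty workflow, consider the size of its smallest tell-tale and the size of its smallest characteristic sample for WIT. Let $\tau_\delta(n)$ and $\omega_\delta(n)$ be the respective suprema over witty workflows with at most $n$ nodes.

**Theorem 1 (number of demonstrations).** *For each of the seven nonlinear disciplines, both $\tau_\delta(n)$ and $\omega_\delta(n)$ have the order of growth given in Table 1. Under the linear discipline, a five-node witty workflow has no tell-tale, and witty workflows are not identifiable in the limit from positive examples.*

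*Proof.* Let $W$ be witty, and let $S$ be the sample of Lemma 10. If $S\subseteq S'\subseteq L_\delta(W)$ with $S'$ finite, then $WIT(S')$ produces all of $L_\delta(W)$ by (W1). By (W2), it produces nothing that $W$ does not. So $S$ is characteristic, which gives the upper bounds on $\omega_\delta$. By (W2) and Lemma 1, $\tau_\delta\le\omega_\delta$.

It remains to bound $\tau_\delta$ from below. Example 2 gives the two quadratic entries, and Lemma 7 gives the four doubly exponential entries.

For required inputs and unrestricted outputs, apply Lemma 3 to $P_m$ and $M_w$. This gives a witty workflow whose executions are all the $E_{w'}$ except $E_w$. So a tell-tale for $P_m$ contains all $2^m$ executions.

For the linear discipline, use Example 1 and Angluin's necessary condition. ∎

By Lemma 1, the lower bounds apply to every sound learner, and to every learner that has characteristic samples for all witty workflows. A better use of context therefore cannot improve any entry of Table 1 beyond its hidden constants.

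The workflows built in Lemma 4 can be far larger than the target, so the doubly exponential and infinite entries concern learners that are given no size bound. The exponential lower bound does not depend on this.

**Theorem 2 (no generalization).** *Let $m\ge1$. Four of the executions $E_w$ suffice to traverse every control arc and data arc of $P_m$. Nevertheless, fix any discipline and any learner that is sound on witty workflows with at most $42m+14$ nodes. Given a set $S$ of executions $E_w$, the learner returns a workflow that produces no $E_w$ outside $S$.*

*Proof.* Whether $E_w$ uses a given arc depends on at most two consecutive bits of $w$. The words $0^m$, $1^m$, $0101\dots$ and $1010\dots$ realize all values of any such bits.

Let $E_w\notin S$. Wire every *put* of $M_w$ to every *get*. By Lemmas 2 and 5, the resulting workflow is witty and has $42m+14$ nodes. It produces all of $S$, but not $E_w$. These executions obey every discipline, so soundness for this workflow forbids the learner to produce $E_w$. ∎

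Theorem 2 includes the original, unrestricted definition of production. Even there, the quadratic bound can be reached for $P_m$ only by demonstrating executions with unsupplied inputs.

A simple condition restores the polynomial bound.

**Theorem 3.** *Let $W$ be witty with $n$ nodes, and let $\delta$ be any discipline. If every start-to-end path of $W$ carries an execution that obeys $\delta$, then WIT has a characteristic sample of $O(n^2)$ executions for $W$.*

*Proof.* Take the label of one path from the start to each reachable node, together with the single actions of $W$. By the hypothesis, this is a basis for $L_\delta(W)$, and it has at most $2n$ members. Apply Lemma 8, (W1) and (W2). ∎

## 6 Related Work

The closest work is that of Yaman *et al.* [2009], from which we take the model, the algorithm and its soundness. Their completeness theorem concerns unrestricted productions, and our results do not contradict it. We know of no earlier lower bound on the sample size for witty workflows. Esparza *et al.* [2011] give matching bounds for learning workflow Petri nets, but their learner may query a teacher. Unsupplied inputs and unused outputs are familiar as dataflow errors [Trčka *et al.*, 2009].

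Identification in the limit is due to Gold [1967], tell-tales to Angluin [1980], and the framework of polynomial characteristic sets to de la Higuera [1997]. Mousawi and Zilles [2025] relate the last two notions. Lemma 8 extends the sample construction of Angluin [1982] to data arcs and to nonregular sets of traces. Example 1 is a workflow form of the folklore fact that the words $a^kcb^k$ generate a subgroup of infinite rank in a free group.

Bex *et al.* [2010, Theorem 3.2] prove an exponential lower bound for deterministic regular expressions by removing one word at a time from the target. We use the same strategy for $P_m$. Lemma 5 carries out the removal reversibly and with linear size, inside a class whose control flows alone have polynomial samples.

The counter techniques of Lemmas 6 and 9 belong to Lipton [1976], Rackoff [1978] and Künnemann *et al.* [2023]. Bozzelli and Ganty [2011] use Rackoff's bound to limit minimal configurations, as we do in Lemma 10. These works concern the cost of deciding coverability. Here their techniques bound the number of distinct examples that a learner must see.

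## 7 Conclusions

We have determined the worst-case number of demonstrations for witty workflows with bounded parameter lists under eight rules for passing data. It is quadratic, exponential, doubly exponential or infinite, and WIT matches each finite order of growth. All costs above quadratic arise from paths that the control flow allows and the dataflow forbids. The constants in the exponents remain open. It would also be useful to find conditions weaker than that of Theorem 3 which allow some routing by data and still give polynomial samples.
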